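\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}

\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cK{\mathcal{K}}
\def\one{\mathbf{1}}
\def\cov{\mathrm{cov}}
\def\dist{\mathrm{dist}}
\def\eps{\varepsilon}
\def\ttheta{\tilde{\theta}}

\title{Exact Calibration Bounds for Multi-Level Quantile Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst-case calibration error of the multi-level quantile
tracker (MultiQT) of Ding, Gibbs, and Tibshirani. Suppose there are $m$ quantile
levels, the base forecast errors are bounded by $R$, the learning rate is $\eta$,
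and feedback is delayed by $D$ steps. After $T$ steps, the coverage error at
every level is at most $\{(2H_m-1)R/\eta+(D+1)H_m\}/T$, where $H_m$ is the $m$th
harmonic number. The original guarantee decays as $1/\sqrt{T}$, grows at least
linearly in $m$, and deteriorates for extreme levels. Our bound equals the
supremum over level sets and data sequences, for every $m$, $R$, $\eta$, and $D$.
We also find the exact supremum in the $\ell_2$ norm, whose dependence on $m$ is
of order $\sqrt{m\log m}$. For evenly spaced levels, no method with ordered
forecasts has a better dependence on $m$ at the rate $1/T$, in either norm.
Finally, we remove the assumption of bounded errors, and identify the exact
frequency of arbitrary outliers that MultiQT tolerates.
\end{abstract}

\section{Introduction}

Many forecasting systems report their uncertainty about an outcome $y_t$ through
a vector $q_t=(q_t^1,\dots,q_t^m)$ of predicted quantiles, at levels
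$\cA=\{\alpha_1,\dots,\alpha_m\}$ with $0<\alpha_1<\dots<\alpha_m<1$. Two
requirements on such forecasts are basic.

\begin{enumerate}
\item \emph{Calibration.} With $\cov_t^i=\one\{y_t\le q_t^i\}$, the cumulative
coverage errors
\begin{equation}\label{eq:E}
E_T^i=\sum_{t=1}^T(\alpha_i-\cov_t^i),\qquad i=1,\dots,m,
\end{equation}
should satisfy $E_T/T\to0$, however the outcomes are generated.
\item \emph{Distributional consistency.} The quantiles should never cross:
$q_t^1\le\dots\le q_t^m$ for every $t$.
\end{enumerate}

\citet{ding} introduced the \emph{multi-level quantile tracker} (MultiQT), which
adjusts an arbitrary base forecaster so that both requirements hold. Their main
result (Theorem 1 there) concerns base forecasts whose errors are bounded by $R$.
For MultiQT started at zero with learning rate $\eta$, it gives
\begin{equation}\label{eq:old}
\frac{\|E_T\|_2}{T}\le\sqrt{\frac mT+\frac{2Rm^2}{\eta d_\cA T}},
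\qquad d_\cA=\min\{\alpha_1,1-\alpha_m\}.
\end{equation}
When the base forecasts are point forecasts, they obtain a bound of order
$(1+R/\eta)m^{3/2}/(d_\cA T)$. They leave open whether the rate $1/T$ holds in
general.

We show that it does, and we find the best possible constant. The algorithm is
left unchanged. Let $H_m=\sum_{j=1}^m1/j$, and define
\begin{equation}\label{eq:F}
F_1=0,\qquad F_n=\max_{1\le a<n}\Big\{F_a+F_{n-a}+\frac{a(n-a)}{n}\Big\}.
\end{equation}
We will see that $F_m\le(m/4)\log_2m$, with equality when $m$ is a power of two.
With feedback delay $D\ge0$, our main results give
\begin{align}
\sup\|E_T\|_\infty&=(2H_m-1)\frac R\eta+(D+1)H_m,\label{eq:intro1}\\
\sup\|E_T\|_2^2&=m\Big(\frac R\eta+D+1\Big)^2
+F_m\Big(\frac{2R}\eta+D+1\Big)^2.\label{eq:intro2}
\end{align}
The suprema run over all sets of $m$ levels, all data with errors bounded by $R$,
and all times $T$.

The proof of \eqref{eq:old} follows the norm of $E_t$ from one step to the next.
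We instead fix a block of consecutive levels and look back to the last time the
outcome fell inside that block of forecasts. At that time, the average error on
the lower part of the block could exceed the average on the upper part by at most
a constant. Every later update has reduced this difference. Having such an
inequality for every block is enough to control $E_T$. For the lower bound, we
make $m$ inequalities of this kind nearly tight at the same time.

The argument also tolerates outliers. It gives a bound for every data sequence,
and shows that MultiQT is calibrated under any stationary sequence of errors,
with no moment condition.

\subsection{A peek at results: the Forecast Hub levels}

The COVID-19 forecasts studied by \citet{ding} have $m=23$ and $d_\cA=0.01$. Take
$D=0$ and $\eta=R/10$. Then \eqref{eq:old} bounds the coverage error at each
level by about $1029/\sqrt T$, while \eqref{eq:intro1} bounds it by $69/T$. To
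certify an error of $0.05$, the first bound needs over $4\times10^8$ time steps,
and the second needs fewer than $1400$. Table \ref{tab} gives the general
comparison.

\begin{table}[h]
\centering
\caption{Order of the calibration guarantees for MultiQT, for $D=0$, $m\ge2$, and
$\rho=R/\eta$. The earlier bounds are the same in the two norms.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Base forecasts & \citet{ding} & This paper, $\ell_2$ & This paper, $\ell_\infty$\\
\midrule
General & $m^{1/2}T^{-1/2}+m\sqrt{\rho/(d_\cA T)}$ & $(1+\rho)\sqrt{m\log m}/T$
& $(1+\rho)(\log m)/T$\\
Point & $(1+\rho)m^{3/2}/(d_\cA T)$ & $\sqrt m(\rho+\sqrt{\log m})/T$
& $(\rho+\log m)/T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

For one level, adversarial coverage at the rate $1/T$ is due to \citet{gibbs}
and, for the quantile tracker, to \citet{pid}. Their proofs use the fact that an
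iterate outside a bounded range can only move back toward it. Our look-back
argument applies this idea to contrasts between block averages. \citet{geq}
generalized coverage to gradient equilibrium, and \citet{ding} proved
\eqref{eq:old} through a constrained version of that notion. Later work relates
gradient equilibrium to Blackwell approachability \citep{lee,zhang}. Nested
prediction sets are also studied by \citet{ochoa}.

The closest subsequent result is that of \citet{liu}, who combine isotonic
projection with other online learners, in the setting of a common point forecast.
They obtain per-level error $O(\sqrt{(\log m)/T})$ by mirror descent, and
$O(\sqrt{\log(mT)/T})$ by a parameter-free method that allows polynomially
growing scores. For point forecasts with bounded errors, our bound for MultiQT is
$(R/\eta+H_m)/T$. At the learning rate $\eta=R/\sqrt T$, which is tuned for
regret, this is $1/\sqrt T+H_m/T$, and the leading term does not depend on $m$.

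Coverage errors of ordered forecasts are discrepancies of a sequence in the unit
interval, so the lower bounds of \citet{roth} and \citet{schmidt} apply to them.
There is also an algorithmic link. With a continuum of levels, outcome zero, and
the fixed base forecast $\eta(\alpha-1/2)$, the rule in Lemma \ref{lem:cut} below
becomes the greedy rule of \citet{kritzinger}. \citet{denktas} has announced that
such greedy sequences have logarithmic star discrepancy. We have not compared the
proofs, and we claim nothing new about those sequences. Our results concern
adversarial data at arbitrary levels.

We use three further standard tools: the partial sum description of isotonic
regression \citep{barlow}, the unbalanced Haar basis \citep{girardi}, and the
workload of a single-server queue \citep{lindley}.

\section{Methods}

This section recalls MultiQT and describes which levels it covers at each step.
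Proofs that are not given in the main text appear in the appendices.

\paragraph{Notation.}
We write $[u,v]=\{u,\dots,v\}$ for an interval of indices, and
\[
M_{u,v}(x)=\frac{1}{v-u+1}\sum_{i=u}^vx^i
\]
for the average of a vector $x$ over it. The cone of nondecreasing vectors is
$\cK$, in whichever dimension is relevant, and $\Pi_\cK$ is the Euclidean
projection onto it. We set $E_t=0$ for $t\le0$, $\alpha_0=0$, $\alpha_{m+1}=1$,
and
\[
\delta_\cA=\min_{0\le i\le m}(\alpha_{i+1}-\alpha_i).
\]

\paragraph{Base forecasts.}
The base forecast at time $t$ is $b_t\in\R^m$. Its \emph{error} and \emph{width}
are
\[
r_t=\max_i|y_t-b_t^i|,\qquad w_t=\max_ib_t^i-\min_ib_t^i.
\]
We always have $w_t\le2r_t$, and point forecasts have $w_t=0$. Our bounds on $E_T$
do not need $b_t$ to be ordered. Our lower bound constructions use only ordered
$b_t$.

\subsection{Background: multi-level quantile tracker}

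\begin{procedure}[\citealp{ding}]\label{proc}
Fix a learning rate $\eta>0$ and an integer delay $D\ge0$, and set $\ttheta_1=0$.
At each time $t=1,2,\dots$:
\begin{enumerate}
\item Issue the forecast $q_t=\Pi_\cK(b_t+\ttheta_t)$.
\item If $t>D$, set $\ttheta_{t+1}^i=\ttheta_t^i-\eta(\cov_{t-D}^i-\alpha_i)$ for
all $i$. Otherwise set $\ttheta_{t+1}=\ttheta_t$.
\end{enumerate}
\end{procedure}

The vector $\ttheta_t$ is called the hidden offset, and $\theta_t=q_t-b_t$ the
played offset. Summing the updates gives $\ttheta_t=\eta E_{t-D-1}$. A nonzero
initial offset can be absorbed into the base forecasts. This increases $r_t$ by
at most $\|\ttheta_1\|_\infty$ and $w_t$ by at most $2\|\ttheta_1\|_\infty$.

\subsection{Cuts}

Since $q_t$ is ordered, the coverage indicators are determined by the \emph{cut}
$k_t=\#\{i:q_t^i<y_t\}\in[0,m]$, and
\begin{equation}\label{eq:inc}
E_t^i-E_{t-1}^i=\alpha_i-\one\{i>k_t\}.
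\end{equation}

\begin{lemma}\label{lem:cut}
Let $z_t=b_t+\eta E_{t-D-1}$. The cut $k_t$ is the smallest minimizer of
$j\mapsto\sum_{i\le j}(z_t^i-y_t)$ over $[0,m]$. Equivalently, it is the unique
$k\in[0,m]$ such that
\[
M_{u,k}(z_t)<y_t\ \text{ for all }u\in[1,k],\qquad
M_{k+1,v}(z_t)\ge y_t\ \text{ for all }v\in[k+1,m].
\]
\end{lemma}

\section{Splittable vectors}\label{sec:split}

We first isolate two properties of a vector that control its size. The next
section shows that the error vector of MultiQT has both.

\begin{definition}
For $\kappa\ge0$, a vector $x\in\R^m$ is \emph{$\kappa$-splittable} if every
interval $[u,v]\subseteq[1,m]$ with $u<v$ has a split point $k\in[u,v-1]$ such
that
\begin{equation}\label{eq:split}
M_{u',k}(x)-M_{k+1,v'}(x)\le\kappa\qquad\text{whenever }u\le u'\le k<v'\le v.
\end{equation}
\end{definition}

\begin{definition}
For $\lambda\ge0$, a vector $x\in\R^m$ is \emph{$\lambda$-anchored} if for every
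$i\in[1,m]$ there are $u\le i\le v$ with $M_{u,i}(x)\ge-\lambda$ and
$M_{i,v}(x)\le\lambda$.
\end{definition}

Nothing is assumed about the position of the split point. It can lie next to an
endpoint, so repeated splitting may go on for $m-1$ rounds. However, removing a
small part of an interval changes its average only a little, and the total change
is logarithmic in $m$.

\begin{proposition}\label{prop:norms}
If $x\in\R^m$ is $\kappa$-splittable and $\lambda$-anchored, then
\[
\|x\|_\infty\le\lambda+\kappa(H_m-1),\qquad
\dist(x,\cK)^2\le\kappa^2F_m,\qquad
\|x\|_2^2\le m\lambda^2+\kappa^2F_m.
\]
Moreover $F_m\le(m/4)\log_2m$, with equality when $m$ is a power of two.
\end{proposition}

\paragraph{Trees and contrasts.}
The extremal vectors are described by trees. A \emph{tree} is obtained by
splitting $[1,m]$ into two intervals and continuing until only singletons remain.
Each $k\in[1,m-1]$ is then the split point of exactly one interval $[u_k,v_k]$ of
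the tree, whose two parts have lengths $a_k=k-u_k+1$ and $c_k=v_k-k$. The
\emph{contrasts} of the tree are
\[
g_k(x)=M_{u_k,k}(x)-M_{k+1,v_k}(x)\quad(k<m),\qquad g_m(x)=M_{1,m}(x).
\]
Decomposing the sum of squares within and between the two parts of each interval
gives the unbalanced Haar identity
\begin{equation}\label{eq:haar}
\|x\|_2^2=m\,g_m(x)^2+\sum_{k<m}\frac{a_kc_k}{a_k+c_k}\,g_k(x)^2.
\end{equation}
By \eqref{eq:F}, $F_m$ is the maximum of $\sum_{k<m}a_kc_k/(a_k+c_k)$ over all
trees. For the \emph{comb} tree, in which $[u_k,v_k]=[1,k+1]$, we have
$M_{1,k}-M_{1,k+1}=g_k/(k+1)$, and hence
\begin{equation}\label{eq:comb}
x^1=g_m(x)+\sum_{k<m}\frac{g_k(x)}{k+1}.
\end{equation}
Thus each norm bound in Proposition \ref{prop:norms} is met by a vector whose
contrasts, on a suitable tree, are $g_m=\lambda$ and $g_k=\kappa$ for $k<m$.

\section{MultiQT theory}\label{sec:theory}

\subsection{Calibration guarantee}

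Fix thresholds $R,W\ge0$. Call a time $t$ \emph{regular} if $r_t\le R$ and
$w_t\le W$, and an \emph{outlier} otherwise. Let $o_t$ be the indicator that $t$
is an outlier, and put
\[
Q_T=\max_{0\le s\le T}\sum_{t=s+1}^T(o_t-\delta_\cA),\qquad
\lambda=\frac R\eta+D+1,\qquad \kappa=\frac W\eta+D+1.
\]
Here $Q_T\ge0$ is the workload of a queue that receives one unit per outlier and
is served at rate $\delta_\cA$. It is zero when there are no outliers. The
thresholds enter only the analysis; the algorithm does not know them.

\begin{lemma}\label{lem:main}
For every data sequence and every $T\ge0$, the error vector $E_T$ of Procedure
\ref{proc} is $(\kappa+Q_T)$-splittable and $(\lambda+Q_T)$-anchored.
\end{lemma}

\begin{theorem}\label{thm:main}
For every level set, every data sequence, all $R,W\ge0$, and all $T\ge1$,
Procedure \ref{proc} satisfies
\[
\|E_T\|_\infty\le\lambda+\kappa(H_m-1)+Q_TH_m,\qquad
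\|E_T\|_2^2\le m(\lambda+Q_T)^2+F_m(\kappa+Q_T)^2.
\]
In particular, if $|y_t-b_t^i|\le R$ for all $i$ and $t$, then
\begin{align*}
\max_i\bigg|\frac1T\sum_{t=1}^T\cov_t^i-\alpha_i\bigg|
&\le\frac{(2H_m-1)R/\eta+(D+1)H_m}{T},\\
\sqrt{\sum_{i=1}^m\bigg(\frac1T\sum_{t=1}^T\cov_t^i-\alpha_i\bigg)^2}
&\le\frac{(R/\eta+D+1)\sqrt{m\log_2(2m)}}{T}.
\end{align*}
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:main} with Proposition \ref{prop:norms}. For the second
part take $W=2R$, so that $Q_T=0$ and $\kappa\le2\lambda$.
\end{proof}

\citet{ding} also ask whether the hidden and played offsets stay within a bounded
distance for general ordered base forecasts. They do.

\begin{corollary}
If $b_t\in\cK$, $r_t\le R$, and $w_t\le W$ for all $t$, then
$\|\ttheta_t-\theta_t\|_2\le(W+\eta(D+1))\sqrt{F_m}$ for all $t$.
\end{corollary}

\begin{proof}
The left side equals $\dist(b_t+\eta E_{t-D-1},\cK)$. Since
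$b_t+\cK\subseteq\cK$, this is at most $\eta\,\dist(E_{t-D-1},\cK)$. Now apply
Lemma \ref{lem:main} and Proposition \ref{prop:norms}.
\end{proof}

\subsection{Optimality of the guarantee}

The data can steer MultiQT to the extremal vector of any tree.

\begin{proposition}\label{prop:steer}
Fix $m\ge1$, $D\ge0$, $\eta>0$, $0\le W\le2R$, a tree on $[1,m]$, and $\xi>0$.
There are a set of $m$ levels, a data sequence with $b_t\in\cK$, $r_t\le R$, and
$w_t\le W$ for all $t$, and a time $T$, such that Procedure \ref{proc} satisfies
\[
g_m(E_T)\ge\lambda-\xi,\qquad g_k(E_T)\ge\kappa-\xi\quad\text{for all }k<m.
\]
\end{proposition}

The construction gives the gaps between levels very different sizes, so that the
contrasts decay on different time scales. We raise them one at a time, starting
with the slowest.

\begin{theorem}\label{thm:exact}
Fix $m\ge1$, $D\ge0$, $\eta>0$, and $0\le W\le2R$. Over all sets of $m$ levels,
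all data sequences with $b_t\in\cK$, $r_t\le R$, and $w_t\le W$, and all $T$,
Procedure \ref{proc} satisfies
\[
\sup\|E_T\|_\infty=\lambda+\kappa(H_m-1),\qquad
\sup\|E_T\|_2^2=m\lambda^2+\kappa^2F_m.
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives the upper bounds. For the first lower bound, apply
Proposition \ref{prop:steer} to the comb tree and use \eqref{eq:comb}. For the
second, apply it to a tree attaining $F_m$ and use \eqref{eq:haar}. In both cases
let $\xi\to0$.
\end{proof}

Taking $W=2R$ gives \eqref{eq:intro1} and \eqref{eq:intro2}. Taking $W=0$ shows
that, for point forecasts, the supremum of $\|E_T\|_\infty$ is
$R/\eta+(D+1)H_m$.

The levels in Proposition \ref{prop:steer} cluster near one. The next result
shows that the same orders occur for evenly spaced levels, and that the
logarithms are unavoidable for any method. Its first part is a direct translation
of the theorems of Roth and Schmidt.

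\begin{proposition}\label{prop:even}
There is an absolute constant $c>0$ such that the following statements hold for
every $m$, with levels $\alpha_i=i/(m+1)$.
\begin{enumerate}
\item[(i)] For any ordered forecasts and any outcomes, each of the inequalities
\[
\|E_T\|_\infty\ge c\log(m+1),\qquad \|E_T\|_2\ge c\sqrt{m\log(m+1)}
\]
holds for infinitely many $T$.
\item[(ii)] If $D\le R/\eta$, there is a data sequence with $b_t\in\cK$ and
$r_t\le R$ on which Procedure \ref{proc} satisfies (i) with $c$ replaced by
$c(1+R/\eta)/2$.
\end{enumerate}
\end{proposition}

\subsection{Unbounded errors}

The bounds in Theorem \ref{thm:main} depend on when outliers occur, but not on
their size. This identifies $\delta_\cA$ as the breakdown point of MultiQT. The
\emph{density} of a set $J$ of times is $\lim_T|J\cap[1,T]|/T$, when this limit
exists.

\begin{corollary}\label{cor:outliers}
Procedure \ref{proc} has the following properties, for every level set, learning
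rate, and delay.
\begin{enumerate}
\item[(i)] If $\{t:r_t>R\}$ has density at most $\delta_\cA$ for some $R$, then
$E_T/T\to0$.
\item[(ii)] For any set $J$ of density greater than $\delta_\cA$, there is a data
sequence with $b_t\in\cK$ for all $t$ and $r_t=0$ for $t\notin J$, on which
$E_T/T\not\to0$.
\item[(iii)] If $(r_t)$ is any stationary random sequence, then $E_T/T\to0$
almost surely.
\item[(iv)] If the $r_t$ are independent and $\mathbb P(r_t>R)\le\delta_\cA/2$
for all $t$, then for all $T$,
\[
\mathbb E\|E_T\|_\infty\le(2H_m-1)R/\eta+(D+2)H_m.
\]
\end{enumerate}
\end{corollary}

For example, the rate $1/T$ holds in expectation under i.i.d.\ Cauchy errors,
with a quantile of the error distribution in place of the bound $R$.

\subsection{Calibration and regret}

Assume $r_t\le R$ for all $t$. Theorem 4 of \citet{ding} bounds the time-averaged
regret of Procedure \ref{proc} by $R^2m/(\eta T)+\eta(2D+1)m/2$. Regret here is
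measured in the quantile loss summed over levels, against the best fixed offset.
Balancing this bound with \eqref{eq:old} gives the common rate $T^{-1/3}$.

With Theorem \ref{thm:main}, we can instead take $\eta=R/\sqrt{(D+1)T}$, for
$R>0$. The regret divided by $m$ is then at most $2R\sqrt{(D+1)/T}$, and the
coverage error at every level is at most
\[
(2H_m-1)\sqrt{\frac{D+1}{T}}+\frac{(D+1)H_m}{T}.
\]
So MultiQT attains the rate $T^{-1/2}$ for both criteria with arbitrary base
forecasts.

\section{Discussion}

We have found the worst-case calibration error of MultiQT in the $\ell_\infty$
and $\ell_2$ norms. In the per-level bound, the error of the base forecaster
enters once, while its width and the feedback delay are multiplied by a harmonic
sum. Under bounded errors, the upper bounds do not depend on where the levels
lie.

\paragraph{Scope of the lower bounds.}
Theorem \ref{thm:exact} concerns MultiQT, and takes the worst case over level
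sets. A particular level set may admit a smaller bound. For evenly spaced levels
we have determined the order when $D\le R/\eta$, but not the constant.

\paragraph{Future work.}
The experiments of \citet{ding} use a learning rate that adapts to recent errors.
The hidden offset is then a weighted sum of coverage errors. It would be useful
to know when such rules preserve unweighted calibration at the rate $1/T$.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2023)]{pid}
A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani. Conformal PID control
for time series prediction. \emph{NeurIPS}, 2023.

\bibitem[Angelopoulos et~al.(2025)]{geq}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani. Gradient equilibrium in
online learning: theory and applications. arXiv:2501.08330, 2025.

\bibitem[Barlow et~al.(1972)]{barlow}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk.
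\emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem[Denkta\c{s}(2026)]{denktas}
K.~B. Denkta\c{s}. Greedy $L^2$ sequences have logarithmic star discrepancy, with
a Lean formalization. Zenodo, doi:10.5281/zenodo.24556273, 2026. As cited in
arXiv:2612.03754.

\bibitem[Ding et~al.(2025)]{ding}
T.~Ding, I.~Gibbs, and R.~J. Tibshirani. Calibrated multi-level quantile
forecasting. arXiv:2512.23671, 2025.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs}
I.~Gibbs and E.~J. Cand\`es. Adaptive conformal inference under distribution
shift. \emph{NeurIPS}, 2021.

\bibitem[Girardi and Sweldens(1997)]{girardi}
M.~Girardi and W.~Sweldens. A new class of unbalanced Haar wavelets that form an
unconditional basis for $L_p$ on general measure spaces. \emph{J. Fourier Anal.
Appl.}, 3:457--474, 1997.

\bibitem[Kritzinger(2022)]{kritzinger}
R.~Kritzinger. Uniformly distributed sequences generated by a greedy minimization
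of the $L_2$ discrepancy. \emph{Moscow J. Comb. Number Theory}, 11(3), 2022.

\bibitem[Lee et~al.(2026)]{lee}
B.~W. Lee, N.~Haghtalab, M.~I. Jordan, and R.~J. Tibshirani. Blackwell
approachability and gradient equilibrium are equivalent. arXiv:2606.27315, 2026.

\bibitem[Lindley(1952)]{lindley}
D.~V. Lindley. The theory of queues with a single server. \emph{Proc. Cambridge
Philos. Soc.}, 48:277--289, 1952.

\bibitem[Liu et~al.(2026)]{liu}
T.~Liu, E.~Dobriban, and F.~Orabona. A black-box reduction from regret to
multi-level coverage. arXiv:2611.12059, 2026.

\bibitem[Ochoa Rivera and Tewari(2026)]{ochoa}
E.~Ochoa Rivera and A.~Tewari. Online conformal prediction: enforcing
monotonicity via online optimization. arXiv:2605.12668, 2026.

\bibitem[Roth(1954)]{roth}
K.~F. Roth. On irregularities of distribution. \emph{Mathematika}, 1:73--79,
1954.

\bibitem[Schmidt(1972)]{schmidt}
W.~M. Schmidt. Irregularities of distribution, VII. \emph{Acta Arith.},
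21:45--50, 1972.

\bibitem[Zhang et~al.(2026)]{zhang}
K.~Zhang, L.~Zhang, Y.~Pang, Y.~Wen, Z.~Deng, and Y.~Han. Constrained gradient
equilibrium: approachability under locally constrained adversaries.
arXiv:2610.33985, 2026.

\end{thebibliography}

\appendix

\section{Proofs of the calibration guarantees}

We use the following standard property of isotonic regression. If $p=\Pi_\cK(x)$
in $\R^n$, then
\begin{equation}\label{eq:iso}
\sum_{i\le j}(x^i-p^i)\ge0\ \text{ for all }j,\quad
\text{with equality if }j\in\{0,n\}\text{ or }p^j<p^{j+1}.
\end{equation}
Indeed, lowering the first $j$ entries of $p$ by a common amount always keeps it
in $\cK$. In the cases of equality, so does raising them slightly. First-order
optimality then gives \eqref{eq:iso}. It follows that, on each maximal interval
where $p$ is constant, $p$ equals the average of $x$ over that interval.

\subsection{Proof of Lemma \ref{lem:cut}}

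Let $S_j=\sum_{i\le j}(z_t^i-y_t)$, $P_j=\sum_{i\le j}(q_t^i-y_t)$, and $k=k_t$.
By the definition of the cut, $k$ is the smallest minimizer of $P$. By
\eqref{eq:iso}, $S_j\ge P_j$ for all $j$. Equality holds at $j=k$, since either
$k\in\{0,m\}$ or $q_t^k<y_t\le q_t^{k+1}$. Hence $k$ is the smallest minimizer of
$S$. The displayed conditions in the lemma restate that $S_k<S_{u-1}$ for
$u\le k$ and $S_v\ge S_k$ for $v>k$. \qed

\subsection{Proof of Proposition \ref{prop:norms}}

\paragraph{The $\ell_\infty$ bound.}
We show by induction on $n=v-i+1$ that
\begin{equation}\label{eq:chain}
x^i\le M_{i,v}(x)+\kappa(H_n-1).
\end{equation}
This is trivial for $n=1$. For $n>1$, let $k$ be a split point of $[i,v]$ and let
$a=k-i+1$. Then
\[
M_{i,k}(x)-M_{i,v}(x)=\frac{n-a}{n}\big(M_{i,k}(x)-M_{k+1,v}(x)\big)
\le\kappa\,\frac{n-a}{n}\le\kappa(H_n-H_a).
\]
Adding the induction hypothesis for $[i,k]$ proves \eqref{eq:chain}. Choosing $v$
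with $M_{i,v}(x)\le\lambda$ gives $x^i\le\lambda+\kappa(H_m-1)$. The vector
$(-x^m,\dots,-x^1)$ is also $\kappa$-splittable and $\lambda$-anchored, which
gives the bound from below.

\paragraph{The distance to $\cK$.}
We show by induction that the restriction of $x$ to any interval of length $n$
has squared distance at most $\kappa^2F_n$ from $\cK$. Again $n=1$ is trivial.
For $n>1$, split the interval as in \eqref{eq:split}. Let $x_L,x_R$ be the two
parts, with lengths $a$ and $c=n-a$, and let $p_L,p_R$ be their isotonic
regressions.

The last entry of $p_L$ is an average of $x$ over an interval ending at the split
point. The first entry of $p_R$ is an average over an interval starting just
after it. By \eqref{eq:split}, the former exceeds the latter by at most $\kappa$.
Hence the concatenation of $p_L-\kappa c/n$ and $p_R+\kappa a/n$ is
nondecreasing. Each of the residuals $x_L-p_L$ and $x_R-p_R$ sums to zero, so the
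squared distance from $(x_L,x_R)$ to this concatenation is
\[
\|x_L-p_L\|_2^2+\|x_R-p_R\|_2^2+\kappa^2\frac{ac^2+ca^2}{n^2}
\le\kappa^2\Big(F_a+F_c+\frac{ac}{n}\Big)\le\kappa^2F_n.
\]

\paragraph{The $\ell_2$ bound.}
Repeated use of the anchoring property partitions any $[i,m]$ into intervals on
which $x$ has average at most $\lambda$. So $M_{i,m}(x)\le\lambda$ for all $i$.
Likewise $M_{1,i}(x)\ge-\lambda$ for all $i$. The last and first entries of
$p=\Pi_\cK(x)$ are averages of these two kinds, so $\|p\|_\infty\le\lambda$.
Since $\cK$ is a closed convex cone,
$\|x\|_2^2=\|p\|_2^2+\|x-p\|_2^2\le m\lambda^2+\kappa^2F_m$.

\paragraph{The size of $F_m$.}
Let $h$ be the binary entropy in bits. The series
\[
1-h(s)=\frac1{\ln2}\sum_{j\ge1}\frac{(1-2s)^{2j}}{2j(2j-1)}
\]
has coefficients summing to one, so $h(s)\ge1-(1-2s)^2=4s(1-s)$. Therefore, for
$a+c=n$,
\[
\frac{ac}{n}\le\frac n4\,h(a/n)=\frac{n\log_2n-a\log_2a-c\log_2c}{4},
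\]
with equality if $a=c$. Both claims about $F_m$ follow by induction. \qed

\subsection{Proof of Lemma \ref{lem:main}}

\paragraph{Splitting.}
Fix $u<v$. Let $s$ be the last regular time in $[1,T]$ with $k_s\in[u,v-1]$, and
set $k=k_s$. If there is no such time, set $s=0$ and $k=u$. Take any
$u\le u'\le k<v'\le v$, and let $\phi=M_{u',k}-M_{k+1,v'}$.

The linear functional $\phi$ is at most $-\delta_\cA$ on
$(\alpha_1,\dots,\alpha_m)$. On the vector $(-\one\{i>k_t\})_i$ it is at most
one. It vanishes on that vector if $k_t\notin[u,v-1]$, because the vector is then
constant on $[u,v]$. So by \eqref{eq:inc}, every increment of $\phi(E_t)$ is at
most one, and by the choice of $s$,
\[
\phi(E_t)-\phi(E_{t-1})\le o_t-\delta_\cA\qquad\text{for }s<t\le T.
\]
Hence $\phi(E_T)\le\phi(E_s)+Q_T$. If $s=0$, then $\phi(E_s)=0$. Otherwise Lemma
\ref{lem:cut} gives $\phi(b_s+\eta E_{s-D-1})<0$, so that
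$\phi(E_{s-D-1})\le w_s/\eta\le W/\eta$. Adding at most $D+1$ increments gives
$\phi(E_s)\le\kappa$.

\paragraph{Anchoring.}
Fix $i$. Let $s$ be the last regular time in $[1,T]$ with $k_s\ge i$, and set
$v=k_s$. If there is none, set $s=0$ and $v=i$. When $s>0$, Lemma \ref{lem:cut}
gives $M_{i,v}(b_s+\eta E_{s-D-1})<y_s$, so $M_{i,v}(E_{s-D-1})\le R/\eta$. In
both cases, therefore, $M_{i,v}(E_s)\le\lambda$.

At a regular time $t$ with $s<t\le T$, all levels in $[i,v]$ are covered, and the
increment of $M_{i,v}(E_t)$ is at most $\alpha_m-1\le-\delta_\cA$. At an outlier
it is at most $\alpha_m\le1-\delta_\cA$. Thus $M_{i,v}(E_T)\le\lambda+Q_T$.

For the other side, let $s$ be the last regular time in $[1,T]$ with $k_s<i$, and
set $u=k_s+1$. If there is none, set $s=0$ and $u=i$. As before, Lemma
\ref{lem:cut} gives $M_{u,i}(E_s)\ge-\lambda$. At later regular times up to $T$,
no level in $[u,i]$ is covered. So for $s<t\le T$ the increment of $M_{u,i}(E_t)$
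is at least $\alpha_1-o_t\ge\delta_\cA-o_t$. Thus
$M_{u,i}(E_T)\ge-\lambda-Q_T$. \qed

\subsection{Proof of Corollary \ref{cor:outliers}}

Take $W=2R$, so that $o_t=\one\{r_t>R\}$.

(i) Let $N_s=\sum_{t\le s}o_t$, and let $d\le\delta_\cA$ be the density of the
outliers. Then $Q_T\le2\max_{s\le T}|N_s-ds|=o(T)$, and Theorem \ref{thm:main}
applies.

(ii) Choose $k\in[0,m]$ with $\alpha_{k+1}-\alpha_k=\delta_\cA$, and let $y_t=0$
throughout. For $t\notin J$ let $b_t=0$. For $t\in J$ let $b_t^i=-\eta t$ for
$i\le k$ and $b_t^i=\eta t$ for $i>k$. Since $\|E_{t-D-1}\|_\infty<t$, Lemma
\ref{lem:cut} gives $k_t=k$ for all $t\in J$. Now
$\one\{k_t=k\}=\cov_t^{k+1}-\cov_t^k$, with the conventions $\cov_t^0=0$ and
$\cov_t^{m+1}=1$. Calibration would therefore force $\{t:k_t=k\}$ to have density
$\delta_\cA$. This is impossible, as the set contains $J$.

(iii) Let $\mathcal I$ be the invariant $\sigma$-field. By Birkhoff's ergodic
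theorem, almost surely the set $\{t:r_t>R\}$ has density
$\mathbb P(r_1>R\mid\mathcal I)$ for every positive integer $R$. These densities
tend to zero almost surely as $R\to\infty$. So (i) applies to almost every path.

(iv) We have
$\mathbb E\,e^{o_t-\delta_\cA}\le\exp\{(e-1)\delta_\cA/2-\delta_\cA\}\le1$. By
independence, the partial products of $e^{o_t-\delta_\cA}$ over
$t=T,T-1,\dots,1$ form a nonnegative supermartingale started at one. Its maximal
inequality gives $\mathbb P(Q_T\ge x)\le e^{-x}$. Hence $\mathbb EQ_T\le1$, and
Theorem \ref{thm:main} gives the claim. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Proposition \ref{prop:steer}}

After rescaling the data, we may assume $\eta=1$.

\paragraph{The levels.}
For $k<m$, define the \emph{parent} of $k$ as the split point of the smallest
interval of the tree that strictly contains $[u_k,v_k]$. If $[u_k,v_k]=[1,m]$,
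the parent is $m$. Fix a total order $\prec$ on $[1,m]$ in which every $k<m$
precedes its parent. In particular, $m$ comes last.

Let $\zeta\in(0,1/2)$. Choose positive numbers $\pi_1,\dots,\pi_m$, linearly
independent over the field $\mathbb Q(R,W)$, such that
\[
\sum_j\pi_j\le1,\qquad \pi_j\le\zeta\pi_k\quad\text{whenever }j\prec k.
\]
This is possible because the inequalities define a set with nonempty interior,
while the dependent tuples lie in countably many hyperplanes. For
$\eps\in(0,\zeta)$, set
\[
\alpha_i=1-\eps\sum_{j\ge i}\pi_j,\qquad\text{so that}\quad
\alpha_{j+1}-\alpha_j=\eps\pi_j\quad\text{for }j\in[1,m].
\]
Throughout the proof, constants in $O(\cdot)$ depend only on $m,D,R,W$. We take
$\eps$ sufficiently small in terms of these quantities, $\zeta$, and $\pi$.

\paragraph{The data.}
Let $y_t=0$ for all $t$. Time is divided into $m$ stages, indexed by $k\in[1,m]$
and run in the order $\prec$. The base forecast is constant within each stage. In
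stage $k<m$ it equals $-W/2$ on $[1,k]$ and $W/2$ on $[k+1,m]$. In stage $m$ it
equals $-R$ at all levels. These forecasts are ordered, with $r_t\le R$ and
$w_t\le W$. Whatever the stage lengths, Theorem \ref{thm:main} gives
$\|E_t\|_\infty\le U:=\lambda+\kappa(H_m-1)$ for all $t$.

\paragraph{Two facts that hold at all times.}
Put $E_t^{m+1}=0$. For $j\in[1,m]$, the increment of $E_t^j-E_t^{j+1}$ is
$\one\{k_t=j\}-\eps\pi_j$. Since this difference stays in $[-2U,2U]$,
\begin{equation}\label{eq:often}
\text{the cut }j\text{ occurs in every window of }
n_j:=\lceil5U/(\eps\pi_j)\rceil\text{ consecutive times.}
\end{equation}
Next, for every $k\in[1,m]$,
\begin{equation}\label{eq:drift}
g_k(E_t)-g_k(E_{t-1})\ge\one\{k_t=k\}-m\eps\pi_k.
\end{equation}
To see this, write the increment of $E_t^i$ as $\one\{i\le k_t\}-(1-\alpha_i)$.
The contrast $g_k$ of the indicator vector is nonnegative, and equals one if
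$k_t=k$. For $k<m$, the contrast of $(1-\alpha_i)_i$ is at most
$\alpha_{v_k}-\alpha_{u_k}=\eps\sum_{j=u_k}^{v_k-1}\pi_j$. Each $j$ in this sum
is $k$ or a descendant of $k$, so $\pi_j\le\pi_k$. For $k=m$, the contrast is at
most $\eps\sum_j\pi_j\le m\eps\pi_m$. This proves \eqref{eq:drift}, which implies
that
\begin{equation}\label{eq:slow}
\text{if }k\prec j,\text{ then }g_k(E_t)\text{ decreases by at most }O(\zeta)
\text{ over }O(n_j)\text{ steps.}
\end{equation}

\paragraph{Reduction to one stage.}
We will end stage $k$ after $O(n_k)$ steps, at a time when
$g_k(E_t)\ge\kappa-O(\zeta)$ if $k<m$, or $g_m(E_t)\ge\lambda-O(\zeta)$ if $k=m$.
By \eqref{eq:slow}, the later stages reduce $g_k(E_t)$ by only $O(\zeta)$. The
proposition then follows by taking $T$ to be the end of the last stage, with
$\zeta$ small enough.

Fix $k$, and suppose that the earlier stages ended at time
$\sigma=O(\sum_jn_j)$, with $\sigma=0$ for the first stage. Let $b$ be the base
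forecast of stage $k$. We analyze the trajectory as if this stage lasted forever,
and then choose where to stop. Define
\[
S_j(t)=\sum_{i\le j}(b^i+E_t^i),\qquad j\in[0,m].
\]
For $t\ge\sigma$, say that the smallest minimizer of $j\mapsto S_j(t)$ is
\emph{selected} at time $t$. By Lemma \ref{lem:cut}, it is the cut at time
$t+D+1$. Since $S_0=0$, a selected index $j\ge1$ has $S_j(t)<0$, and $0$ is
selected exactly when all $S_j(t)$ are nonnegative. For $j\ge1$,
\begin{equation}\label{eq:S}
S_j(t)-S_j(t-1)=\min\{j,k_t\}-\eps B_j,\qquad
B_j=\sum_{l=1}^m\min\{j,l\}\,\pi_l\in(0,m].
\end{equation}

\paragraph{Step 1: the partial sums become almost nonnegative.}
Let $\mu_t=\min_{j\ge1}S_j(t)$ and $\gamma=(D+1)m\eps$. By \eqref{eq:S},
\[
\mu_{t+1}\ge\mu_t+\one\{k_{t+1}\ne0\}-m\eps.
\]
Take $t\ge\sigma+D$. If $\mu_t<-Dm\eps$, then $\mu_{t-D}<0$, so $k_{t+1}\ne0$ and
$\mu_{t+1}\ge\mu_t+1/2$. Otherwise $\mu_{t+1}\ge-\gamma$. Since
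$\mu_{\sigma+D}\ge-m(U+R)$, there is a time $t_m=\sigma+O(1)$, with
$t_m\ge\sigma$, such that
\begin{equation}\label{eq:floor}
S_j(t)\ge-\gamma\qquad\text{for all }j\text{ and all }t\ge t_m.
\end{equation}

\paragraph{Step 2: the contrasts become almost nonnegative.}
For $j<m$ with parent $p$, set $t_j=t_p+n_p$. We claim that, for every
$j\in[1,m]$,
\begin{equation}\label{eq:tight}
g_j(b+E_t)\ge-O(\zeta)\qquad\text{for all }t\ge t_j.
\end{equation}
For $j=m$ this follows from \eqref{eq:floor}, as $g_m(b+E_t)=S_m(t)/m$ and
$\gamma=O(\zeta)$. We proceed by induction from parent to child, using the
identity
\begin{equation}\label{eq:three}
g_j(b+E_t)=\frac{S_j(t)-S_{u_j-1}(t)}{a_j}+\frac{S_j(t)-S_{v_j}(t)}{c_j},
\qquad j<m.
\end{equation}
Let $j$ have parent $p$, and suppose that $p$ is selected at a time $s\ge t_p$.
We first check that
\begin{equation}\label{eq:ends}
S_{u_j-1}(s)\le O(\zeta),\qquad S_{v_j}(s)\le O(\zeta).
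\end{equation}
If $p=m$, these two quantities are $S_0(s)=0$ and $S_m(s)<0$. If $p<m$, apply
\eqref{eq:three} to $p$. Both terms are nonpositive, because $p$ is a minimizer,
and their sum is at least $-O(\zeta)$ by induction. As $S_p(s)<0$, all three of
$S_{u_p-1}(s)$, $S_p(s)$, $S_{v_p}(s)$ are at most $O(\zeta)$. The indices
$u_j-1$ and $v_j$ are among $u_p-1,p,v_p$, which proves \eqref{eq:ends}.

Now \eqref{eq:floor}, \eqref{eq:three}, and \eqref{eq:ends} give
$g_j(b+E_s)\ge-O(\zeta)$. By \eqref{eq:often}, for every $t\ge t_j$ there is such
a time $s$ in $[t-n_p,t]$. Since $j\prec p$, \eqref{eq:slow} gives
\eqref{eq:tight}. The induction has depth at most $m$, so the constants still
depend only on $m,D,R,W$.

We have $g_k(b)=-W$ if $k<m$, and $g_k(b)=-R$ if $k=m$. Thus, for all $t\ge t_k$,
\begin{equation}\label{eq:before}
g_k(E_t)\ge\begin{cases}W-O(\zeta)&\text{if }k<m,\\
R-O(\zeta)&\text{if }k=m.\end{cases}
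\end{equation}
Every ancestor $p$ of $k$ has $n_p\le n_k$, so $t_k=\sigma+O(n_k)$.

\paragraph{Step 3: the cut $k$ occurs $D+1$ times in a row.}
By \eqref{eq:often}, $k$ is selected at some time $t\in[t_k+n_k,t_k+2n_k]$. For
small $\eps$ we have $t-2D\ge t_k$. Also $1\le\eps t\le\tau$ for some $\tau$ that
does not depend on $\eps$. We claim that, for small $\eps$,
\begin{equation}\label{eq:alone}
S_j(s)\ge0\qquad\text{for all }j\ne k\text{ and all }s\in[t-2D,t+D].
\end{equation}

For $j\ge1$, consider the arithmetic progression
$Z_j=(\mathbb Z+\sum_{i\le j}b^i)/B_j$, which does not depend on $\eps$. By
\eqref{eq:S}, $\eps s+S_j(s)/B_j\in Z_j$ for all $s\ge0$. If $j\ne k$, then
$B_j/B_k\notin\mathbb Q(R,W)$. Otherwise, by linear independence, comparing the
coefficients of $\pi_1$ would force this ratio to be one, and comparing those of
$\pi_m$ would then force $j=k$. It follows that $Z_j\cap Z_k\subseteq\{0\}$. So
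the points of $Z_j$ and those of $Z_k$ that lie between $1/2$ and $\tau+1$ are
separated by a positive distance that does not depend on $\eps$.

We know that $-\gamma\le S_k(t)<0$, so $\eps t$ is within $\gamma/B_k$ of $Z_k$.
If \eqref{eq:alone} failed for some $j$ and $s$, then $-\gamma\le S_j(s)<0$, and
$\eps s$ would be within $\gamma/B_j$ of $Z_j$. Since $|\eps s-\eps t|\le2D\eps$
and $\gamma=O(\eps)$, this contradicts the separation once $\eps$ is small. Hence
\eqref{eq:alone} holds.

Let $s_0$ be the first time in $[t-2D,t]$ at which $S_k$ is negative. Then
$s_0\ge t-D$. Otherwise a nonzero cut would occur at time $s_0+D+1\le t$, and
\eqref{eq:S} and \eqref{eq:floor} would give $S_k(t)\ge-\gamma+1-2Dm\eps>0$.

By \eqref{eq:alone} and the choice of $s_0$, the index $0$ is selected at all
times in $[s_0-D,s_0-1]$. So the cuts at times $s_0+1,\dots,s_0+D$ are zero, and
$S_k$ stays negative on $[s_0,s_0+D]$. By \eqref{eq:alone} again, $k$ is selected
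at each of these $D+1$ times. The cuts at times $s_0+D+1,\dots,s_0+2D+1$
therefore all equal $k$.

End the stage at time $s_0+2D+1$, so that its length is $O(n_k)$. By
\eqref{eq:drift}, $g_k(E_\cdot)$ rises by at least $D+1-O(\eps)$ over the last
$D+1$ steps. Together with \eqref{eq:before} at time $s_0+D$, this gives the
value at least $\kappa-O(\zeta)$ if $k<m$, and at least $\lambda-O(\zeta)$ if
$k=m$, as required. \qed

\subsection{Proof of Proposition \ref{prop:even}}

For $N\ge2$ points in the half-open unit square, let $\Delta(x,y)$ be the number
of points in $[0,x)\times[0,y)$ minus $Nxy$. There is an absolute constant
$c_0>0$ such that $\sup|\Delta|\ge c_0\log N$ \citep{schmidt} and
$\|\Delta\|_{L^2}\ge c_0\sqrt{\log N}$ \citep{roth}, both norms being taken over
the unit square.

(i) Let $N=m+1$, fix $s\ge0$, and consider the points $(k_{s+n}/N,(n-1)/N)$ for
$n\in[1,N]$. Put $G_n=E_{s+n}-E_s$, with the convention $G_n^N=0$. If
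$i-1<Nx\le i$ and $n-1<Ny\le n$, the number of points in $[0,x)\times[0,y)$ is
\[
\#\{l\in[1,n]:k_{s+l}<i\}=\frac{ni}{N}-G_n^i.
\]
Also $|Nxy-ni/N|\le2$, so $|\Delta(x,y)|\le|G_n^i|+2$. Hence
\[
\max_{n\le N}\|G_n\|_\infty\ge c_0\log N-2,\qquad
\max_{n\le N}\frac{\|G_n\|_2}{\sqrt m}\ge c_0\sqrt{\log N}-2.
\]
In addition, $|G_1^i|\ge\alpha_i(1-\alpha_i)$, and these numbers have average at
least $1/6$. Both maxima are therefore at least $1/6$, which lets us drop the
terms $-2$ after decreasing $c_0$. Finally,
$\|G_n\|\le\|E_{s+n}\|+\|E_s\|$ in either norm. So each claimed inequality holds
for some $T\in[s,s+N]$, and $s$ was arbitrary.

(ii) Let $\hat k_n$ and $\hat E_n$ be the cuts and errors of Procedure \ref{proc}
with no delay, when all outcomes and base forecasts are zero. Put
$L=\lfloor R/\eta\rfloor+1$. For $(n-1)L<t\le nL$, let $y_t=0$, and let
$b_t^i=-R$ for $i\le\hat k_n$ and $b_t^i=R$ for $i>\hat k_n$.

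We show by induction on $t$ that $k_t=\hat k_n$ throughout this block. The
induction hypothesis gives $E_{(n-1)L}=L\hat E_{n-1}$. The time $t-D-1$ is within
$\max\{D,L-1\}\le R/\eta$ of $(n-1)L$, so
\[
\|\eta E_{t-D-1}-\eta L\hat E_{n-1}\|_\infty\le R.
\]
Thus $z_t^i\le\eta L\hat E_{n-1}^i$ for $i\le\hat k_n$, and
$z_t^i\ge\eta L\hat E_{n-1}^i$ for $i>\hat k_n$. The conditions of Lemma
\ref{lem:cut} hold for $\eta\hat E_{n-1}$ at $k=\hat k_n$, so they hold for $z_t$
at the same $k$. This completes the induction.

It follows that $E_{nL}=L\hat E_n$ for all $n$. Since $L\ge(1+R/\eta)/2$, the
claim follows from (i) applied to $\hat E$. \qed

\end{document}
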